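# Curvature Continuation for Non-Smooth Convex Minimization: Complexity Guarantees With and Without the Luo-Tseng Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce *curvature continuation*, a method for minimizing the sum of a smooth convex function $f$ and a closed convex function $g$. It uses gradients of $f$ and proximal mappings of $g$ with arbitrary step sizes. We give two applications.

The first concerns the inexact regularized proximal Newton method of Yue, Zhou and So. That method converges superlinearly under the Luo-Tseng error bound, but its subproblems become arbitrarily ill-conditioned. With our inner solver, it reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ inner steps *in total*. We use the hypotheses of its convergence theorem. When its parameter $\rho$ exceeds $1/2$, we also require that $f$ have a Lipschitz third derivative or the form $h(Ax)+\langle b,x\rangle$ with $h$ strictly convex. For quadratic $f$ with a global error bound, we prove a matching lower bound on the cost of a subproblem for linear-span methods.

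The second application assumes no error bound. If $f(x)=h(Ax)+\langle b,x\rangle$ with $h$ smooth and strongly convex, then $O(\log^2(1/\epsilon))$ steps suffice for *every* separable $g$ for which a minimizer exists. The leading constant depends only on $A$ and $h$. For bounded solution sets, the same order holds for the $\ell_{1,p}$ regularizer with any $p\in[1,\infty]$. This includes the range $2<p<\infty$, where the Luo-Tseng error bound can fail.

## 1 Introduction

Regularized estimation often leads to the problem
$$\min_{x\in\mathbb R^n}\ \{F(x):=f(x)+g(x)\},\tag{1}$$
where $f$ and $g$ are convex, $f$ is smooth, and $g$ has an inexpensive proximal mapping. A proximal Newton method repeatedly replaces $f$ by a quadratic model and passes the resulting subproblem to an iterative inner solver. Its superlinear convergence was first established under strong convexity [4, 14], which is usually absent when there are more variables than samples.

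Yue, Zhou and So [22] replaced strong convexity by the Luo-Tseng error bound (EB) [16]. Their *inexact regularized proximal Newton* (IRPN) method adds $\mu_kI$ to the Hessian, where $\mu_k=c\,r(x^k)^\rho$ and $r$ is the proximal gradient residual. It solves the subproblem to accuracy $\eta\,r(x^k)^{1+\rho}$ and converges with order $1+\rho$. Mordukhovich et al. [17] and Lee and Wright [12] extended this theory to Hölderian error bounds.

These rates count outer iterations. As observed in [22], they do not determine the overall cost, and the choice of $\rho$ was left open there. The difficulty is that the subproblem is only $\mu_k$-strongly convex. The standard bound for an accelerated inner solver is therefore of order $\mu_k^{-1/2}$, up to a logarithm, and the resulting total is *polynomial* in $1/\epsilon$. Under the same EB, the plain proximal gradient method needs only $O(\log(1/\epsilon))$ steps. The slowdown can really occur: in Example 1, one subproblem in $\mathbb R^3$ takes $\Omega(1/\mu_k)$ proximal gradient steps.

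Scheinberg and Tang [20] and Lee and Wright [11] do account for inner work, but with sublinear or linear outer rates. Li and Wang [15] use quadratic growth of the inner problems to bound the total cost of an inexact first-order method. Superlinear methods based on linear systems are also available [5, 9]. They need generalized derivatives and further regularity along the solution set.

A second limitation is the EB itself. Even for least squares, it can fail for a separable regularizer such as $\sum_i x_i^4$, and for the $\ell_{1,p}$ regularizer with $2<p<\infty$ [23]. The usual guarantees for accelerated and restarted methods are then polynomial in $1/\epsilon$ [2, 19].

We address both issues with one procedure. It starts from an almost linear version of $f$ and a very long proximal step. It then repeatedly doubles the curvature of $f$ and halves the step. Every stage has the same condition number, and the changes in the squared subgradient norm telescope. The final subgradient is thus controlled by a Bregman distance of $f$, which ignores movement along directions where $f$ is flat.

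Our contributions are as follows.

1. Under the hypotheses of [22], and a further condition on $f$ if $\rho>1/2$, IRPN can be run with $O(\log(1/\epsilon))$ inner steps in total (Theorem 1). Its subproblems, stopping test and superlinear order are unchanged.
2. For $f=h(A\,\cdot)+\langle b,\cdot\rangle$ with $h$ smooth and strongly convex, every solvable problem with separable $g$ takes $O(\log^2(1/\epsilon))$ steps (Theorem 2). The bound is global and uniform in $g$.
3. The order $\log^2(1/\epsilon)$ extends to the logistic loss and all $\ell_{1,p}$ regularizers, provided the solution set is bounded (Theorem 3). Here the constant depends on the instance.
4. For quadratic $f$ with $\|\nabla^2f\|\le5$ and global EB constant $\kappa\ge49$, the worst-case cost of an IRPN subproblem with small residual $r$ is, among linear-span methods,
$$\Theta\big(\sqrt\kappa\,(1+c\kappa/\eta)\,\rho\log(1/r)\big)$$
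(Theorem 4).

Several ingredients have precedents. Geometrically increasing proximal terms are used to make gradients small in [1, 10]. Continuation in a smoothing parameter appears in [3], and contracted objectives appear in [7]. The constant in Theorem 2 belongs to the family of condition measures studied by Stewart [21]. The principle that separable problems are governed by their matrix goes back to Hochbaum and Shanthikumar [8], and Cole et al. [6] developed a first-order version for linear programming. To our knowledge, the telescoping inequality and the resulting complexity bounds are new.

Section 2 collects the facts we need, and Section 3 presents the method. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

*Notation.* We write $\mathcal X$ and $F^*$ for the solution set and optimal value of (1). For $H\succeq0$, let $\|x\|_H=\langle Hx,x\rangle^{1/2}$. Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The letter $C$ denotes absolute constants.

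## 2 Preliminaries

Throughout, $f$ and $g$ are closed proper convex functions and $\mathcal X\ne\emptyset$.

### 2.1 Steps and Residuals

A *step* consists of one gradient of the smooth part, at most one evaluation of $\operatorname{prox}_{tg}$ for a $t>0$ of our choice, and $O(n)$ further operations. For a quadratic model, the gradient costs one Hessian-vector product. Adding a nonnegative multiple of $\|x-y\|^2$ to $g$ does not change the cost of a step. Arithmetic is exact.

Our building block is FISTA [2] followed by the method FISTA-G of Lee, Park and Ryu.

**Fact 1** ([13]). *There is an absolute constant $C_0$ with the following property. Let $\phi:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $\psi$ be closed proper convex, and let $x^\circ$ minimize $\phi+\psi$. From any $w\in\mathbb R^n$ and for any $N\ge2$, at most $N$ steps produce a point $x$ and a vector $e\in\partial(\phi+\psi)(x)$ with*
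$$\|e\|\le C_0L\|w-x^\circ\|/N^2 .$$
*The coefficients and step sizes of the method depend only on $N$ and $L$.*

Let $r(x)=\|x-x^+\|$, where $x^+=\operatorname{prox}_g(x-\nabla f(x))$. If $\nabla f$ is $L_1$-Lipschitz, then
$$r(x)\le\operatorname{dist}(0,\partial F(x)),\qquad \operatorname{dist}(0,\partial F(x^+))\le(1+L_1)\,r(x).\tag{2}$$
The first inequality follows from nonexpansiveness of $\operatorname{prox}_g$. The second follows from the optimality condition for $x^+$.

### 2.2 The Luo-Tseng Error Bound and IRPN

The next two assumptions are those of [22]. They are not used in Theorems 2 and 3.

**Assumption 1.** On an open set $\mathcal U\supseteq\operatorname{dom}g$, the gradient and Hessian of $f$ are Lipschitz with constants $L_1$ and $L_2$.

**Assumption 2 (Luo-Tseng EB).** For each $\bar F\ge F^*$ there are $\kappa,\epsilon_1>0$ such that $\operatorname{dist}(x,\mathcal X)\le\kappa\,r(x)$ whenever $F(x)\le\bar F$ and $r(x)\le\epsilon_1$.

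We fix $x^0\in\operatorname{dom}g$ and take $\kappa,\epsilon_1$ for $\bar F=F(x^0)+1$. Then
$$\operatorname{dist}(x,\mathcal X)\le\kappa\|v\|\quad\text{if }v\in\partial F(x)\text{ and }\operatorname{dist}(x,\mathcal X)\le\min\{\kappa\epsilon_1,1/\epsilon_1\}.\tag{3}$$
This is immediate if $\|v\|>\epsilon_1$. Otherwise $F(x)\le F^*+1$ by convexity, and (2) applies.

IRPN has parameters $c>0$, $\eta\in(0,1)$, $\zeta\in(0,1/2)$ and $\rho$. At $x^k$ it sets $\mu_k=c\,r(x^k)^\rho$ and $H_k=\nabla^2f(x^k)+\mu_kI$, and forms
$$\ell_k(x)=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+g(x),\qquad q_k(x)=\ell_k(x)+\tfrac12\|x-x^k\|_{H_k}^2 .$$
Let $r_k$ be the residual of $q_k$, with $g$ as its non-smooth part. The inner solver must return a point $x$ with
$$r_k(x)\le\eta\min\{r(x^k),r(x^k)^{1+\rho}\},\qquad q_k(x)-q_k(x^k)\le\zeta\big(\ell_k(x)-\ell_k(x^k)\big).\tag{4}$$
The backtracking line search of [22] along $x-x^k$ then gives $x^{k+1}$. The superlinear parameter range is
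$$0<\rho<1,\qquad\text{or}\qquad\rho=1,\quad c\ge\kappa L_2,\quad\eta\le\frac{\kappa^2L_2}{2(L_1+1)}.\tag{5}$$

**Fact 2** ([22, Proposition 3 and Theorem 1]). *Under Assumptions 1 and 2 and condition (5), IRPN with any inner solver satisfying (4) either stops at a solution or converges to some $x^\infty\in\mathcal X$, with $\operatorname{dist}(x^{k+1},\mathcal X)=O(\operatorname{dist}(x^k,\mathcal X)^{1+\rho})$.*

Since $r$ is Lipschitz and the EB holds, we also have $r(x^{k+1})=O(r(x^k)^{1+\rho})$.

## 3 The Curvature Continuation Method

For now, let $f$ be convex on $\mathbb R^n$ with $L$-Lipschitz gradient. Fix an *anchor* $a$ and consider
$$f_t(x)=\frac{f(a+t(x-a))-f(a)}t,\qquad 0<t\le1 .$$
The gradient of $f_t$ is $tL$-Lipschitz. Up to constants, $f_1=f$, and $f_t$ tends to the linearization of $f$ at $a$ as $t\downarrow0$.

> **Algorithm 1.** $\mathrm{Sweep}(a,\nu,J)$, with $\nu>0$ and integer depth $J\ge0$.
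>
> Set $x_{-1}=a$, $v_{-1}=0$ and $N=\lceil2+2\sqrt{C_0L/\nu}\,\rceil$. For $j=0,\dots,J$:
>
> 1. Set $t_j=2^{j-J}$ and $\Phi_j(x)=f_{t_j}(x)+g(x)+\frac{\nu t_j}2\|x-x_{j-1}\|^2$.
> 2. Apply Fact 1 to $\Phi_j$, with smooth part $f_{t_j}$, for $N$ steps from $w_j=x_{j-1}-v_{j-1}/(\nu t_j)$. Obtain $x_j$ and $e_j\in\partial\Phi_j(x_j)$.
> 3. Set $v_j=e_j-\nu t_j(x_j-x_{j-1})$.
>
> Return $(x_J,v_J)$.

A sweep costs at most $(J+1)N$ steps. The following inequality drives all our upper bounds.

**Proposition 1.** *The output $(x,v)$ satisfies $v\in\partial F(x)$ and, for every $x^*\in\mathcal X$,*
$$\|v\|^2\le2\nu D_f(a,x)+4\nu D_f(a,x^*)+4\big(\nu2^{-J}\|a-x^*\|\big)^2.\tag{6}$$

*Proof.* Put $z_j=a+t_j(x_j-a)$. By construction, $v_j\in\nabla f(z_j)+\partial g(x_j)$. Since $z_J=x_J$, we have $v\in\partial F(x)$.

We first bound the errors $e_j$. Let $x_j^\circ$ minimize $\Phi_j$. Fact 1 gives $4\|e_j\|\le\nu t_j\|w_j-x_j^\circ\|$, and strong convexity gives $\nu t_j\|x_j-x_j^\circ\|\le\|e_j\|$. Hence $\nu t_j\|x_j-w_j\|\ge3\|e_j\|$. Our choice of $w_j$ gives $v_j-v_{j-1}=e_j-\nu t_j(x_j-w_j)$, so
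$$\|e_j\|\le\tfrac12\|v_j-v_{j-1}\|.\tag{7}$$

Next, the function $(x,s)\mapsto f_{1/s}(x)$ is a translate of a perspective function, so it is jointly convex for $s>0$. Its gradient at $(x_j,1/t_j)$ is $(\nabla f(z_j),-D_j)$, where $D_j=D_f(a,z_j)$. This gradient and $\partial g$ are both monotone, and $1/t_{j-1}-1/t_j=1/t_j$. Therefore, for $j\ge1$,
$$\langle v_j-v_{j-1},x_j-x_{j-1}\rangle+(D_j-D_{j-1})/t_j\ge0 .$$
Multiplying by $\nu t_j$ gives
$$\langle v_j-v_{j-1},v_j-e_j\rangle\le\nu(D_j-D_{j-1}).$$
The left side equals
$$\tfrac12\|v_j\|^2-\tfrac12\|v_{j-1}\|^2+\tfrac12\|v_j-v_{j-1}\|^2-\langle v_j-v_{j-1},e_j\rangle .$$
By (7), the last two terms have a nonnegative sum. Summing over $j$ and using $D_0\ge0$, we obtain
$$\|v_J\|^2\le\|v_0\|^2+2\nu D_f(a,x_J).\tag{8}$$

It remains to bound $v_0$. Let $\hat f=D_f(\cdot,x^*)\ge0$ and $y=x^*+(1-t_0)(a-x^*)$, so that $z_0-y=t_0(x_0-x^*)$. Monotonicity of $\partial g$ and convexity of $\hat f$ give
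$$t_0\langle v_0,x_0-x^*\rangle\ge\langle\nabla\hat f(z_0),z_0-y\rangle\ge-\hat f(y)\ge-\hat f(a).$$
We have $\nu t_0(x_0-a)=e_0-v_0$, and $\|e_0\|\le\|v_0\|/2$ by (7). Thus
$$\tfrac12\|v_0\|^2\le\nu t_0\|v_0\|\|a-x^*\|+\nu\hat f(a).$$
Young's inequality yields $\|v_0\|^2\le4(\nu t_0\|a-x^*\|)^2+4\nu\hat f(a)$. Together with (8), this proves (6). ∎

The Euclidean distance to a solution enters (6) only through a term that is exponentially small in the depth. However, the right side also involves the output $x$. The next result shows that it suffices to control points that are already nearly stationary.

**Corollary 1.** *Suppose that $D_f(x,y)\le\frac12\|x-y\|_H^2$ for all $x,y$ and some $H\succeq0$. Let $x^*\in\mathcal X$ and $\tau,M>0$. Assume that $\|a-x^*\|_H\le M$, and that $\|x-x^*\|_H\le M$ whenever $\operatorname{dist}(0,\partial F(x))\le\tau$. If*
$$\nu\le\frac{\tau^2}{24M^2},\qquad\nu2^{-J}\|a-x^*\|\le\frac\tau4,$$
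*then $\mathrm{Sweep}(a,\nu,J)$ returns $(x,v)$ with $\|v\|\le\tau$.*

*Proof.* For $s\in[0,1]$, let $v(s)$ be the subgradient returned for the anchor $x^*+s(a-x^*)$. All these anchors satisfy the hypotheses. A sweep is a fixed composition of affine maps, gradients and proximal mappings, so $v(s)$ is continuous. For $s=0$, every stage starts at its minimizer $x^*$, so $v(0)=0$.

Whenever $\|v(s)\|\le\tau$, inequality (6) gives
$$\|v(s)\|^2\le4\nu M^2+2\nu M^2+\tau^2/4\le\tau^2/2 .$$
Hence $\|v(s)\|$ never equals $\tau$, and so $\|v(1)\|<\tau$. ∎

We now define the inner solver for IRPN. Its sweeps are applied to $q_k$. The smooth part is the second-order Taylor polynomial of $f$ at $x^k$, with $L=L_1$. The non-smooth part is $g+\frac{\mu_k}2\|\cdot-x^k\|^2$.

> **Algorithm 2.** Inner solver with parameter $\nu>0$.
>
> 1. Set $J=\max\{0,\lceil2\rho\log_2(1/r(x^k))\rceil\}$ and $a^0=x^k$.
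> 2. For $i=0,\dots,J$, compute $(a^{i+1},v^{i+1})=\mathrm{Sweep}(a^i,\nu,0)$.
> 3. Compute $(x,v)=\mathrm{Sweep}(a^{J+1},\nu,J)$. If $x$ satisfies (4), return it.
> 4. Otherwise, run the proximal gradient method on $q_k$ from $x^k$ until (4) holds.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $r=r(x^k)>0$ and let $\tilde x$ minimize $q_k$. A point $x$ satisfies (4) if some $v\in\partial q_k(x)$ has $\|v\|\le\eta\min\{r,r^{1+\rho}\}$ and*
$$\|v\|\Big(\frac{\|x-x^k\|}{1-2\zeta}+\|x-\tilde x\|\Big)\le\frac{r^2}{2(1+L_1+\mu_k)}.\tag{9}$$
*In particular, Algorithm 2 terminates.*

*Proof.* The first part of (4) follows from (2) applied to $q_k$.

For the second part, let $d=(x^k)^+-x^k$. Then $\ell_k(x^k+d)-\ell_k(x^k)\le-r^2$. Evaluating $q_k$ at $x^k+d/(1+L_1+\mu_k)$ shows that $q_k(x^k)-q_k(\tilde x)$ is at least the right side of (9). Consequently,
$$\Delta:=\ell_k(x^k)-\ell_k(x)\ge q_k(x^k)-q_k(\tilde x)-\|v\|\|x-\tilde x\|\ge\frac{\|v\|\|x-x^k\|}{1-2\zeta}.$$
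Since $v-H_k(x-x^k)\in\partial\ell_k(x)$, we get
$$\|x-x^k\|_{H_k}^2\le\Delta+\|v\|\|x-x^k\|\le2(1-\zeta)\Delta .$$
This is the second part of (4). Finally, the iterates in line 4 converge to $\tilde x$ and have subgradients tending to zero. ∎

## 4 Complexity Analysis

We begin with IRPN. Set $\omega=1$ if either of the following holds, and $\omega=1/2$ otherwise:

- $f(x)=h(Ax)+\langle b,x\rangle$ with $h$ strictly convex;
- $f$ has a Lipschitz third derivative on $\mathcal U$.

The first case includes all four scenarios for which the EB is listed in [22].

**Theorem 1 (Total Cost of IRPN).** *Suppose that Assumptions 1 and 2 and condition (5) hold, and that $\rho\le\omega$. There is $\bar\nu>0$ such that, for each $\nu\in(0,\bar\nu]$, IRPN with Algorithm 2 has the following properties, where $N=\lceil2+2\sqrt{C_0L_1/\nu}\,\rceil$.*

(i) *For all large $k$, the $k$-th subproblem takes at most $4N\big(1+\rho\log_2(1/r(x^k))\big)$ steps, apart from one evaluation of the test (4).*

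(ii) *As $\epsilon\downarrow0$, reaching $r(x^k)\le\epsilon$ takes $O(\log\log(1/\epsilon))$ outer iterations. The total number of inner steps is at most*
$$4(1+\rho)N\log_2(1/\epsilon)+O(\log\log(1/\epsilon)).$$

(iii) *If $\rho<\omega$, or if $f$ is quadratic, one can choose $\nu$ so that*
$$N\le C(1+\sqrt{L_1\kappa})(1+c\kappa/\eta).$$

In case (iii), the choice of $\rho$ changes the leading term of the bound by at most a factor of two. The important quantity is $c\kappa/\eta$. When it is bounded, the total has the same order as for a restarted accelerated first-order method.

The next two theorems dispense with the EB. In both,
$$f(x)=h(Ax)+\langle b,x\rangle,\qquad A\ne0,\qquad h:\mathbb R^m\to\mathbb R\text{ convex with }L_h\text{-Lipschitz gradient}.\tag{10}$$
We put $L=L_h\|A\|^2$. Let $\chi_A$ be the largest value of $1/\sigma_{\min}(A_S)$ over nonempty sets $S$ of linearly independent columns of $A$.

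**Theorem 2 (Arbitrary Separable Regularizers).** *Assume (10), with $h$ being $\sigma$-strongly convex. Let $g(x)=\sum_ig_i(x_i)$, where the $g_i$ are closed proper convex. Put $K=\|A\|\chi_A\sqrt{L_h/\sigma}$.*

(i) *Suppose that $g$ is $\mu$-strongly convex. From any $a$ and $v_a\in\partial F(a)$, one sweep of at most $CK\log(2+L/\mu)$ steps returns $v\in\partial F(x)$ with $\|v\|\le\|v_a\|/2$.*

(ii) *In general, let $R>0$ satisfy $R\ge\operatorname{dist}(x^0,\mathcal X)$. For any $\epsilon>0$, at most*
$$CK\log^2(2+LR/\epsilon)$$
*steps produce $v\in\partial F(x)$ with $\|v\|\le\epsilon$ and $F(x)-F^*\le3R\epsilon$.*

Thus the condition number $L/\mu$ enters only through its logarithm. Like a Hoffman constant, $\chi_A$ can be large. It is at most $m$ for totally unimodular matrices, and it does not depend on $g$ or $b$.

**Theorem 3 (Block Regularizers).** *Assume (10), with $h$ strongly convex on compact convex sets, and let $\mathcal X$ be bounded. Suppose that $g$ is a sum of closed proper convex functions of disjoint blocks of variables. Suppose that each summand is univariate, polyhedral, or a nonnegative multiple of an $\ell_p$-norm with $1\le p\le\infty$.*

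*Then there are $\epsilon_0,\nu>0$ with the following property. If $\operatorname{dist}(0,\partial F(a^0))\le\epsilon_0$, the iteration $(a^i,v^i)=\mathrm{Sweep}(a^{i-1},\nu,i)$ satisfies $\|v^i\|\le2^{-i}\epsilon_0$. Consequently, from any starting point, a subgradient of norm at most $\epsilon$ is found in $O(\log^2(1/\epsilon))$ steps.*

The three proofs follow one plan. Two nearly stationary points may be far apart, but we show that they are close in the directions where $f$ has curvature. Proposition 1 requires no more than this.

### 4.1 Technical Lemmas

For the first lemma, we work under the hypotheses of Theorem 1 and fix a large $k$. Write
$$r=r(x^k),\quad\mu=\mu_k,\quad H=\nabla^2f(x^k),\quad\tau=\eta r^{1+\rho},\quad R=(\kappa+\eta/c)r .$$
Then $\tau/\mu\le R$ and $\mu R=(1+c\kappa/\eta)\tau$. Let $\pi^0$ be the projection of $x^k$ onto $\mathcal X$, so $\|x^k-\pi^0\|\le\kappa r\le R$. Let $\mathcal B$ be the closed ball of radius $8R$ about $\pi^0$. Projection onto $\mathcal X$ maps $\mathcal B$ into itself. Since $x^k\to x^\infty$, we may assume that $\mathcal B\subseteq\mathcal U$ and that (3) applies on $\mathcal B$.

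**Lemma 2.** *There is a constant $\Gamma\ge1$, independent of $k$ and of the inner solver, such that the following hold for large $k$, with $\beta=\Gamma\tau$.*

(a) *Every $\pi\in\mathcal X\cap\mathcal B$ satisfies $\operatorname{dist}(0,\partial q_k(\pi))\le\beta$.*

(b) *If $x\in\mathcal B$ and $v\in\partial q_k(x)$, then $\operatorname{dist}(x,\mathcal X)\le\kappa(\|v\|+\beta)$.*

(c) *The minimizer $\tilde x$ of $q_k$ satisfies $\|\tilde x-\pi^0\|\le2R$.*

(d) *If $x\in\mathcal B$ and $v\in\partial q_k(x)$, then $\|x-\tilde x\|_H\le\sqrt\kappa(\|v\|+3\beta)$.*

*If $\rho<\omega$, or if $f$ is quadratic, we can take $\Gamma=10(1+c\kappa/\eta)$.*

*Proof.* On $\mathcal B$ we have $\partial q_k(x)=\partial F(x)+E(x)$, where Taylor's theorem gives
$$\|E(x)\|\le\mu\|x-x^k\|+\tfrac{L_2}2\|x-x^k\|^2\le9\mu R+41L_2R^2.\tag{11}$$

We also claim that
$$\|\pi-\pi'\|_H=O(r^{1+\omega})\qquad\text{for }\pi,\pi'\in\mathcal X\cap\mathcal B.\tag{12}$$
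Since $F$ is constant on $[\pi,\pi']$, the function $f$ is affine there. Thus $\varphi(x)=\langle\nabla^2f(x)(\pi-\pi'),\pi-\pi'\rangle$ vanishes at $\pi$. There are three cases.

- In general, Lipschitz continuity of the Hessian gives $\varphi(x^k)=O(r^3)$.
- If the third derivative is Lipschitz, then $\nabla\varphi(\pi)=0$ because $\varphi\ge0$. Hence $\varphi(x^k)=O(r^4)$.
- If $f=h(A\,\cdot)+\langle b,\cdot\rangle$ with $h$ strictly convex, then $A\pi=A\pi'$, so $\varphi\equiv0$.

This proves (12). We also have $\varphi\equiv0$ when $f$ is quadratic.

As $\rho\le\omega$, we can choose $\Gamma$ so that $\|E\|\le\beta$ on $\mathcal B$ and $\|\pi-\pi'\|_H\le\sqrt\kappa\beta$ in (12). In the special cases of the lemma, the Taylor remainder in (11) and the left side of (12) are $o(\tau)$. This gives the stated value of $\Gamma$. Parts (a) and (b) now follow from (3).

By (5), $L_2\kappa r\le\mu$ for large $k$. So (11) gives $\|E(\pi^0)\|\le2\mu R$. Since $E(\pi^0)\in\partial q_k(\pi^0)$ and $q_k$ is $\mu$-strongly convex, (c) follows.

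For (d), let $\pi$ be the projection of $x$ onto $\mathcal X$. Monotonicity of $\partial g$ and part (b) give
$$\|x-\pi\|_H^2\le\langle v-E(\pi),x-\pi\rangle\le\kappa(\|v\|+\beta)^2 .$$
The same bound holds for $\tilde x$ with $v=0$. The two projections are within $\sqrt\kappa\beta$ of each other in $\|\cdot\|_H$, so (d) follows from the triangle inequality. ∎

**Lemma 3.** *Under the hypotheses of Theorem 2, all $v\in\partial F(x)$ and $v'\in\partial F(x')$ satisfy*
$$D_f(x',x)\le\frac{\chi_A^2}\sigma\|v-v'\|^2 .$$

*Proof.* Put $y=A(x-x')$. By Carathéodory's theorem for cones, $y=Ad$ for some $d$ supported on linearly independent columns, such that each nonzero $d_i$ has the same sign as $x_i-x_i'\ne0$. In particular, $\|d\|\le\chi_A\|y\|$.

Let $u=v-\nabla f(x)$ and $u'=v'-\nabla f(x')$. Each $\partial g_i$ is monotone, so $\langle u-u',d\rangle\ge0$. Hence
$$S:=\langle\nabla h(Ax)-\nabla h(Ax'),y\rangle=\langle\nabla f(x)-\nabla f(x'),d\rangle\le\chi_A\|v-v'\|\|y\| .$$
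Since $S\ge\sigma\|y\|^2$, it follows that $S\le\chi_A^2\|v-v'\|^2/\sigma$. Finally, $S=D_f(x',x)+D_f(x,x')\ge D_f(x',x)$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 3, fix $x^*\in\mathcal X$. There are $\chi,R,\epsilon_0>0$ such that*
$$\|x-x^*\|\le R,\qquad\|A(x-x^*)\|\le\chi\|v\|$$
*whenever $v\in\partial F(x)$ and $\|v\|\le\epsilon_0$.*

*Proof.* Since $\mathcal X$ is bounded, there are $R,\alpha>0$ with $F(x)-F^*\ge\alpha\|x-x^*\|$ for $\|x-x^*\|\ge R$. Subgradients at such points have norm at least $\alpha$. This proves the first inequality.

Suppose that the second fails for all $\chi$ and $\epsilon_0$. Then there are $v^l\in\partial F(x^l)$ with
$$v^l\to0,\qquad s_l:=\|A(x^l-x^*)\|>0,\qquad v^l/s_l\to0 .$$
We pass to subsequences freely. Thus $x^l\to\bar x\in\mathcal X$, and $A\bar x=Ax^*$ by strict convexity of $h$. Moreover,
$$\frac{A(x^l-\bar x)}{s_l}\to y,\qquad\frac{\nabla h(Ax^l)-\nabla h(A\bar x)}{s_l}\to w .$$
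Here $\|y\|=1$, and $\langle w,y\rangle>0$ by local strong convexity.

Put $u^l=v^l-\nabla f(x^l)\in\partial g(x^l)$ and $\bar u=-\nabla f(\bar x)\in\partial g(\bar x)$. Then $(u^l-\bar u)/s_l\to\xi:=-A^Tw$, and
$$\langle\xi,x^l-\bar x\rangle/s_l\to-\langle w,y\rangle<0.\tag{13}$$
We contradict (13) by showing that every block contributes a nonnegative amount to $\langle\xi,x^l-\bar x\rangle$ along a subsequence. Restrict $g$ and all vectors to one block.

*Univariate block.* If $\xi\ne0$, then $u^l-\bar u$ eventually has the sign of $\xi$. Monotonicity gives $\xi(x^l-\bar x)\ge0$.

*Polyhedral block.* This case includes $p\in\{1,\infty\}$ and the zero function. The map $\partial g$ takes finitely many values, so we may assume $\partial g(x^l)=V$ for all $l$. By closedness, $\bar u\in V\subseteq\partial g(\bar x)$. Hence every $u\in V$ satisfies $\langle u,x^l-\bar x\rangle=g(x^l)-g(\bar x)$. So $x^l-\bar x$ is orthogonal to $V-\bar u$, and therefore to $\xi$.

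*Block $\lambda\|\cdot\|_p$ with $\lambda>0$ and $1<p<\infty$.* If $x^l=0$ along a subsequence, the contribution is zero. Otherwise, let $p'$ be the conjugate exponent and put $\psi(u)_i=\operatorname{sign}(u_i)|u_i|^{p'-1}$. Then
$$\|u^l\|_{p'}=\|\bar u\|_{p'}=\lambda,\qquad x^l=\alpha_l\psi(u^l),\qquad\bar x=\bar\alpha\psi(\bar u)$$
with $\alpha_l,\bar\alpha\ge0$. Differentiating $\|u\|_{p'}^{p'}$ at $\bar u$ gives $\langle\xi,\psi(\bar u)\rangle=0$. The contribution therefore equals $\alpha_l\langle\xi,\psi(u^l)-\psi(\bar u)\rangle$. It is eventually nonnegative, by the univariate argument applied to each coordinate. ∎

### 4.2 Proof of Theorem 1

By Lemma 1, every inner solve satisfies (4), so Fact 2 applies. We use the notation of Lemma 2 and set
$$\bar\nu=\frac1{24\cdot13^2\,\kappa\Gamma^2}.$$
In particular, $\nu\kappa\le1/4$. Since $J=O(\log(1/r))$ and $2^{-J}\le r^{2\rho}$, for large $k$ we have
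$$(J+1)(30\kappa+6/\nu)\beta\le R,\qquad40\nu2^{-J}R\le\tau.\tag{14}$$

**Line 2 of Algorithm 2.** Put $\delta_i=\operatorname{dist}(a^i,\mathcal X)$. We show by induction, for $0\le i\le J+1$, that
$$a^i\in\mathcal B,\qquad\delta_i\le2^{-i}R+10\kappa\beta.\tag{15}$$
This holds for $i=0$. Assume it up to some $i\le J$, and write $v=v^{i+1}$. By (7), $\nu(a^{i+1}-a^i)=e-v$ with $\|e\|\le\|v\|/2$.

Let $\pi$ be the projection of $a^i$ onto $\mathcal X$. By Lemma 2(a), there is $v'\in\partial q_k(\pi)$ with $\|v'\|\le\beta$. Monotonicity gives
$$0\le\nu\langle v-v',a^{i+1}-\pi\rangle\le-\tfrac12\|v\|^2+\nu\delta_i\|v\|+\beta\big(\tfrac32\|v\|+\nu\delta_i\big).$$
It follows that
$$\|v^{i+1}\|\le2\nu\delta_i+4\beta,\qquad\|a^{i+1}-a^i\|\le3\delta_i+6\beta/\nu.\tag{16}$$
Summing the second inequality and using (14) and (15) gives $\|a^{i+1}-x^k\|\le7R$. Thus $a^{i+1}\in\mathcal B$. Lemma 2(b) now gives $\delta_{i+1}\le\delta_i/2+5\kappa\beta$, which completes the induction.

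By (14)–(16), we have $\|v^{J+1}\|\le10\beta$.

**Line 3 of Algorithm 2.** Let $a=a^{J+1}$. Lemma 2(c) and (d) give
$$\|a-\tilde x\|\le10R,\qquad\|a-\tilde x\|_H\le13\sqrt\kappa\beta .$$
Any $x$ with $\operatorname{dist}(0,\partial q_k(x))\le\tau$ lies within $\tau/\mu\le R$ of $\tilde x$. It therefore belongs to $\mathcal B$ and satisfies $\|x-\tilde x\|_H\le4\sqrt\kappa\beta$.

By (14) and the choice of $\bar\nu$, Corollary 1 applies with $M=13\sqrt\kappa\beta$. The output thus has $\|v\|\le\tau$. The left side of (9) is then $O(\tau R)=o(r^2)$, so Lemma 1 shows that (4) holds.

Hence line 4 is not reached for large $k$. Lines 2 and 3 cost at most $2(J+1)N$ steps, which proves (i).

**Summation.** Put $\lambda_k=\log_2(1/r(x^k))$. By Fact 2, $\lambda_k\to\infty$ and
$$\rho\lambda_k\le\lambda_{k+1}-\lambda_k+O(1).$$
Let $\bar k$ be the last iteration executed before accuracy $\epsilon$ is reached. Then $\lambda_{\bar k}\le\log_2(1/\epsilon)$ and $\bar k=O(\log\log(1/\epsilon))$. Summing over $k<\bar k$ and adding the last term gives
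$$\sum_{k\le\bar k}\rho\lambda_k\le(1+\rho)\log_2(1/\epsilon)+O(\bar k+1).$$
The finitely many iterations not covered by (i) have a cost independent of $\epsilon$. This proves (ii). Part (iii) follows by taking $\nu=\bar\nu$ with $\Gamma=10(1+c\kappa/\eta)$. ∎

**Remark 1.** The order $O(\log(1/\epsilon))$ does not require knowledge of $\bar\nu$. Start with any $\nu_0>0$, and divide $\nu$ by four whenever line 4 is reached. Then $\nu\ge4^{-k}\nu_0$ at iteration $k$. Since $r(x^k)$ decays doubly exponentially, (14) still holds eventually. Hence only finitely many reductions occur.

### 4.3 Proof of Theorem 2

For (i), take $\nu=\sigma/(128\chi_A^2)$ and $J=\lceil\log_2(1+8\nu/\mu)\rceil$. Then $L/\nu=128K^2$ and $K\ge1$, so the sweep has the stated cost. Put $s=\|v_a\|$. Strong convexity gives $\|a-x^*\|\le s/\mu$. By Proposition 1 and Lemma 3,
$$\|v\|^2\le\frac{(\|v\|+s)^2}{64}+\frac{s^2}{32}+\frac{s^2}{16}\le\frac{\|v\|^2}{32}+\frac{s^2}8 .$$
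Hence $\|v\|\le s/2$.

For (ii), add $\frac\mu2\|x-x^0\|^2$ to $g$, with $\mu=\epsilon/(2R)$. The new regularizer is still separable, and the new minimizer $x_\mu$ satisfies $\|x_\mu-x^0\|\le R$. Fact 1 with $N=2$ gives a subgradient of norm at most $CLR$. After $C\log(2+LR/\epsilon)$ sweeps as in (i), we have a point $x$ at which the regularized objective has a subgradient $v'$ with $\|v'\|\le\epsilon/4$.

Strong convexity gives $\|x-x^0\|\le3R/2$. So $v=v'-\mu(x-x^0)\in\partial F(x)$ has norm at most $\epsilon$. Finally, $F(x)-F^*\le\|v\|\operatorname{dist}(x,\mathcal X)\le3R\epsilon$. ∎

### 4.4 Proof of Theorem 3

Take $\chi,R,\epsilon_0$ from Lemma 4, and let
$$\nu=\min\Big\{\frac1{96L_h\chi^2},\frac{\epsilon_0}{4R}\Big\}.$$
Put $\tau=2^{-i}\epsilon_0$, and suppose inductively that $\operatorname{dist}(0,\partial F(a^{i-1}))\le2\tau$. By Lemma 4, Corollary 1 applies with $H=L_hA^TA$, $M=2\sqrt{L_h}\,\chi\tau$ and $J=i$. Hence $\|v^i\|\le\tau$.

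The first $i$ sweeps cost $O(i^2)$ steps. Fact 1 provides a suitable $a^0$ at a cost independent of $\epsilon$. ∎

## 5 Lower Bounds

We first show that the choice of inner solver matters, even for a polyhedral $g$.

**Example 1.** In $\mathbb R^3$, let $f(x)=x_1^2/2+x_2^2/4$, and let $g$ be the indicator of $\{x_1-x_2+x_3\ge0\}$. This convex quadratic program satisfies the EB [16]. Take $c\ge100\eta$, $\rho>0$ and $x^0=(s,s,0)$ with $s>0$ small. Then $r(x^0)\le2s$.

Write $\mu=\mu_0$, and apply the proximal gradient method to $q_0$ from $x^0$ with step size $1/(1+\mu)$. The first step makes $x_3=s/(6(1+\mu))$. Projection never decreases $x_3$, so after $i\ge1$ steps,
$$x_3\ge\tfrac s6(1+\mu)^{-i}.$$

On the other hand, let $\tilde x$ minimize $q_0$. Minimizing over $x_1,x_2$ without the constraint gives
$$\mu s^2=q_0(0)\ge q_0(\tilde x)\ge\frac\mu2\tilde x_3^2+\frac{\mu s^2}2\Big(\frac1{1+\mu}+\frac1{1+2\mu}\Big).$$
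Thus $|\tilde x_3|\le\sqrt{3\mu}\,s$. By (2) and strong convexity, any $x$ satisfying (4) has $\|x-\tilde x\|\le4r_0(x)/\mu\le0.08s$. For small $s$, this forces $x_3\le s/12$. Hence at least $(\ln2)/\mu$ steps are needed.

We now allow a much larger class of solvers. A *linear-span method* for $q_0$ starts with the subspace $\operatorname{span}\{x^0,\nabla f(x^0)\}$. Each *operation* selects a vector $w$ in the current subspace and adjoins either $\nabla^2f(x^0)w$ or $\operatorname{prox}_{tg}(w)$, for any $t>0$. The output must lie in the final subspace. This class contains proximal gradient methods with arbitrary momentum and step sizes, as well as Algorithm 2.

**Theorem 4.** *Fix $c>0$, $\eta\in(0,1)$, $\rho\in(0,1]$ and $\kappa\ge49$. For every sufficiently small $r>0$, there are an instance of (1) and a point $x^0\in\operatorname{dom}g$ with $r(x^0)=r$ such that:*

- *$f$ is quadratic and $L_1\le5$;*
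- *$\operatorname{dist}(x,\mathcal X)\le\kappa\,r(x)$ for all $x\in\operatorname{dom}g$;*
- *every linear-span method needs at least $C^{-1}\sqrt\kappa\,(1+c\kappa/\eta)\,\rho\log(1/r)$ operations to satisfy (4).*

*The dimension of the instance depends on $r$.*

*Proof.* We use a chain argument of the classical type [18]. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^n$. For $0<\sigma\le1/2$, let $B$ be the $n\times n$ matrix with $1$ on the diagonal, $-(1-\sigma)$ on the subdiagonal, and zeros elsewhere. Its singular values lie in $[\sigma,2]$. If $z$ is supported on the first $l<n$ coordinates and $\alpha>0$, then
$$\|Bz-\alpha\mathbf e\|\ge\alpha\sqrt\sigma(1-\sigma)^l.\tag{17}$$
Indeed, the vector with entries $(1-\sigma)^{l+1-j}$ for $j\le l+1$, and zeros afterwards, is orthogonal to $Bz$ and has norm at most $\sigma^{-1/2}$.

Put $\mu=cr^\rho$, $\Lambda=\sqrt\kappa/7\ge1$ and $\delta=14\eta/(c\Lambda^2)$.

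**Case 1: $\delta\le1/24$.** Set $\sigma=12\delta/\Lambda$ and $\alpha=\sigma\delta s/\Lambda^2$, where $s>0$ is chosen below. For $x=(z,y,t,t')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^2$, write $w=Bz-y-\alpha\mathbf e$. Define
$$f(x)=\tfrac12\|w\|^2+\frac{(t-t')^2}{2\Lambda^2},\qquad g=\text{the indicator of }\{\Lambda\|y\|\le t\}.$$
Then $L_1\le5$ and $F^*=0$.

For feasible $x$, the point $(z,\,y+w,\,t+\Lambda\|w\|,\,t+\Lambda\|w\|)$ is optimal. Therefore
$$\operatorname{dist}(x,\mathcal X)^2\le4\Lambda^2\|w\|^2+2(t-t')^2\le8\Lambda^2F(x).$$
By convexity, $\operatorname{dist}(x,\mathcal X)\le8\Lambda^2\operatorname{dist}(0,\partial F(x))$. Applying this at $x^+$ and using (2) gives the global EB with constant $1+48\Lambda^2\le\kappa$.

Let $x^0=(0,0,0,-s)$. Its residual is positive, proportional to $s$, and at most $\|\nabla f(x^0)\|\le2s/\Lambda^2$. Choose $s$ so that $r(x^0)=r$.

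Suppose that (4) holds after $i$ operations. By (2), two more operations give a point $x$ and a subgradient $v\in\partial q_0(x)$ with
$$\|v\|\le7\eta r^{1+\rho}\le\delta\mu s .$$
Each operation extends the supports of the $z$- and $y$-blocks by at most one coordinate. So $z$ is supported on the first $i+3$ coordinates.

Compare $q_0(x)$ with the value of $q_0$ at $(\alpha B^{-1}\mathbf e,0,0,0)$, using $q_0(x)\le\min q_0+\|v\|^2/(2\mu)$. This gives
$$F(x)+\tfrac\mu2\big(\|z\|^2+\|y\|^2+t^2+(t'+s)^2\big)\le\tfrac\mu2(1+2\delta^2)s^2.\tag{18}$$
In particular, $|t-t'|\le\Lambda\sqrt{2\mu}\,s\le\delta^2s$ for small $r$. Since $t\ge0$, we have $t'\ge-\delta^2s$. Then (18) gives $\|z\|,\|y\|\le2\delta s$.

The inclusion $v\in\partial q_0(x)$ provides $\lambda\ge0$ and $u\in\partial\|\cdot\|(y)$ with
$$v_z=B^Tw+\mu z,\qquad v_y=-w+\mu y+\Lambda\lambda u,\qquad v_t+v_{t'}=\mu(t+t'+s)-\lambda .$$
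The first equation gives $\|w\|\le3\delta\mu s/\sigma=\Lambda\mu s/4$. The third gives $\lambda\ge\mu s/2$. If $y\ne0$, then $\|u\|=1$, and the second gives
$$\|w\|\ge\Lambda\mu s/2-3\delta\mu s>\Lambda\mu s/4,$$
a contradiction. So $y=0$, and
$$\|Bz-\alpha\mathbf e\|\le C'\alpha r^\rho,\tag{19}$$
where $C'$ does not depend on $r$ or $n$.

**Case 2: $\delta>1/24$.** Now $c\kappa/\eta$ is bounded by an absolute constant. Take $\sigma=\kappa^{-1/2}$, $\alpha=r$, $f(z)=\frac12\|Bz-\alpha\mathbf e\|^2$, $g=0$ and $x^0=0$. Then $r(x^0)=r$, and the EB holds with constant $\kappa$.

Condition (4) gives $\|B^T(Bz-\alpha\mathbf e)+\mu z\|\le\eta r^{1+\rho}$. This implies $\|z\|\le2\kappa r$, and hence (19) again. The same support bound applies.

In both cases, $1/\sigma\ge C^{-1}\sqrt\kappa(1+c\kappa/\eta)$. If $i+3<n$, then (17), (19) and $1-\sigma\ge e^{-2\sigma}$ yield
$$i+3\ge\frac{\rho\ln(1/r)-\ln(C'/\sqrt\sigma)}{2\sigma}.$$
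Taking $n$ larger than the right side, and $r$ small, completes the proof. ∎

For quadratic $f$ with a global EB, the proof of Theorem 1(i) applies at any point of $\operatorname{dom}g$ with small enough residual, and the restrictions on $c,\eta$ in (5) are not needed. The threshold on the residual depends only on $\kappa$, $L_1$ and the parameters. The upper and lower bounds for a subproblem therefore agree, up to an absolute constant, on the class in Theorem 4.

## 6 Conclusions

Curvature continuation computes small subgradients efficiently whenever nearly stationary points are close in the Bregman distance of the smooth part. This property holds at the accuracy required by IRPN, and it gives a logarithmic total cost under the hypotheses of Theorem 1. It also holds for the separable and block regularizers of Theorems 2 and 3, where the Luo-Tseng EB may fail.

Three questions remain open here. Theorem 1 does not cover $\rho>1/2$ when $f$ is unstructured and has only a Lipschitz Hessian. We do not know whether the second logarithm in Theorems 2 and 3 is necessary. Finally, the method takes very long proximal steps, and we have not studied its behavior in finite precision or tested it numerically.
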